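# Broadcast Gathering of Agents in Deviated Linear Cyclic Pursuit Beyond the Critical Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report asks whether a broadcast can gather $n$ agents in deviated linear cyclic pursuit when the deviation angle exceeds $\pi/n$. The set of agents detecting the broadcast, the leaders, is redrawn at Poisson times of rate $\nu$, from a law invariant under cyclic relabeling. The controller sees the positions and the current leaders, its signal has no amplitude bound, and gathering is meant in mean square.

For a single uniformly random leader we give an exact criterion, in terms of a conditional entropy, valid for every $n$, every angle and all but finitely many $\nu$. No other such law does better. For a single leader and large $n$, the new critical angle is asymptotic to

- $\sqrt{\log(1/(n\nu))/n}$ for $\nu\ll1/n$ with $\log(1/\nu)=o(n)$;
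- $1/\sqrt n$ for $1/n\ll\nu\ll1/\sqrt n$;
- $(3\pi\nu/(2n))^{1/3}$ for $1/\sqrt n\ll\nu\ll n$.

We also determine both crossovers. When $\nu\gg1/n$, the same asymptotics hold for any number of uniformly chosen leaders between $1$ and $n-1$.

## 1 Introduction

Segall and Bruckstein [1] consider $n$ single integrators in the plane. Each chases the next along a direction rotated by a common angle $\theta$. A controller broadcasts a velocity $U_c$, which only a random set of agents detects. With positions $z_j\in\mathbb C$ and indices modulo $n$, the rule of movement is

$$\dot z_j=e^{-i\theta}(z_{j+1}-z_j)+b_j(t)U_c(t),\tag{1}$$

where $b_j=1$ if agent $j$ is a leader and $b_j=0$ otherwise. By reflection we may take $0\le\theta\le\pi$.

The behavior for $\theta\le\pi/n$ is studied in [1], and larger angles are set aside as unstable. The controller could, however, use its broadcast to oppose the instability. It has one signal for about $n\theta/\pi$ growing modes, and it does not know when its audience will next change. **Up to what angle can it still gather the swarm?**

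### 1.1 Literature survey

Pavone and Frazzoli [3] found the critical angle $\pi/n$ of the autonomous system. The reports [1, 2] add a prescribed, piecewise constant broadcast, without feedback.

With random leaders, (1) is a Markov jump linear system. Ji and Chizeck [4] characterize the stabilizability of such systems by coupled matrix equations, one for each leader set. This does not give an explicit threshold. For networks with randomly switching pinned nodes, Han, Lu, Li and Chen [5] give sufficient conditions under slow or fast switching. Jeter and Belykh [6] found non-monotone dependence on the switching rate in on-off networks with a prescribed coupling.

The closest exact result known to us is due to Arya, Chiu and Ranade [7]. They treat discrete-time systems with a symmetric matrix and an actuation direction drawn uniformly from the sphere at each step. Their threshold is $\sum(1-\lambda_k^{-2})=1$, summed over the unstable eigenvalues. We borrow their idea of diagonal weights preserved by symmetric averaging, and our fastest regime is a continuous-time analogue of their formula. Here, however, the controller may send a whole waveform to each audience. It can therefore separate modes by frequency, and the additive formula fails at slower rates.

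On a single time interval our problem is one of cheap control, going back to Kwakernaak and Sivan [8]. Integral formulas for plants with one input and several outputs appear in [9, 10]. Lemma 2.1 is of that kind, and we prove the form we need. We also use the variational form of conditional entropy familiar from the Blahut–Arimoto algorithm [11].

### 1.2 An overview of the new results

#### 1.2.1 Group dynamics with changing leaders

Let $0=T_0<T_1<\dots$ be Poisson times of rate $\nu>0$. On $[T_m,T_{m+1})$ the vector $(b_j)$ equals $B_m$. The $B_m$ are independent of each other and of the times. They have a common **cyclic law**, meaning one invariant under $j\mapsto j+1$. By **single leader** we mean one agent chosen uniformly.

At time $T_m$ the controller knows the entire past and $B_m$. A **strategy** then selects a locally integrable signal, which is broadcast until $T_{m+1}$. Nothing random happens between redraws, so this includes every well-posed causal feedback.

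A rate $\lambda\in\mathbb R$ is **attainable** if, from every $z(0)$, some strategy gives

$$\mathbb E\int_0^\infty e^{-2\lambda t}\|z(t)\|^2dt<\infty .$$

Any rate above an attainable one is attainable. Let $\lambda^*$ be the infimum of the attainable rates. The swarm **can be gathered** if $0$ is attainable. By translation, the origin stands for any prescribed gathering point.

Fix $\lambda$ and put

$$x_k=e^{-\lambda t}\sum_jz_je^{-2\pi ijk/n},\qquad \beta_k=\sum_jb_je^{-2\pi ijk/n},\qquad u=e^{-\lambda t}U_c .$$

Let $\psi_k\in(-\pi,\pi]$ equal $2\pi k/n-\theta$ modulo $2\pi$. Then (1) becomes

$$\dot x_k=(\gamma_k+i\omega_k)x_k+\beta_ku,\qquad \gamma_k=\cos\psi_k-\cos\theta-\lambda,\quad \omega_k=\sin\psi_k+\sin\theta.\tag{2}$$

The numbers $a_k=\gamma_k-\nu/2+i\omega_k$ are distinct. We call $\lambda$ **non-resonant** if $a_j+\bar a_k\ne0$ for all $j,k$. With the other parameters fixed, this excludes finitely many $\lambda$, or finitely many $\nu$.

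For non-resonant $\lambda$ define

- the growing modes $K=\{k:\gamma_k>0\}$ and the fast modes $F=\{k:2\gamma_k>\nu\}$;
- $\sigma_k=|\gamma_k-\nu/2|$ and $s_k=\sigma_k+i\omega_k$;
- the Cauchy densities $C_k(\omega)=\dfrac{\sigma_k}{\pi(\sigma_k^2+(\omega-\omega_k)^2)}$;
- the numbers

$$\Pi_k=\prod_{j\in F\setminus\{k\}}\left|\frac{s_k-s_j}{s_k+\bar s_j}\right|^2\in(0,1],\qquad\text{and, for }k\in K,\quad r_k=\frac1{\Pi_k}\min\left(\frac{2\gamma_k}{\nu},\frac{\nu}{2\gamma_k}\right).$$

For a probability vector $\alpha$ on $K$ let

$$f_k^\alpha=\frac{\alpha_kC_k}{\sum_j\alpha_jC_j},\qquad H(\alpha)=-\sum_k\alpha_k\int_{\mathbb R} C_k\log f_k^\alpha\,d\omega .$$

Thus $H(\alpha)$ is the conditional entropy of a mode $k$ drawn from $\alpha$, given a frequency drawn from $C_k$. The **load** $\rho$ is defined by

$$\boxed{\ \log\rho=\max_\alpha\Big[H(\alpha)+\sum_{k\in K}\alpha_k\log r_k\Big]\ }\tag{3}$$

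with $\rho=0$ if $K$ is empty. It does not depend on the law of the leaders.

#### 1.2.2 The resulting thresholds

**Theorem 1.** *Let $\lambda$ be non-resonant.*

*(a) If $\rho<1$, then $\lambda$ is attainable with a single leader, by a linear state feedback whose gain depends on the current leader.*

*(b) If $\rho\ge1$, then $\lambda$ is not attainable under any cyclic law. In fact, $\mathbb E\int_0^\infty\sum_{k\in K}|x_k|^2dt=\infty$ for almost every $z(0)$ and every strategy.*

Consequently, **a single leader minimizes $\lambda^*$ among all cyclic laws**, for all $n$, $\theta$ and $\nu$. For $\lambda\ge0$ the centroid mode $k=0$ is not in $K$, so (b) concerns the spread of the swarm about its centroid.

**Theorem 2.** *Let $n\to\infty$ with $\nu=\nu_n$ in one of the following regimes.*

| | Rate of change | Critical angle $\theta^*$ |
|---|---|---|
| I | $n\nu\to0$, $\log(1/\nu)=o(n)$ | $\sqrt{\log(1/(n\nu))/n}$ |
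| II | $n\nu\to\kappa\in(0,\infty)$ | $\sqrt{y_\kappa/n}$, where $\kappa\int_0^1(1-s)e^{(y_\kappa-\kappa)s}ds=1$ |
| III | $n\nu\to\infty$, $\sqrt n\,\nu\to0$ | $1/\sqrt n$ |
| IV | $\sqrt n\,\nu\to c\in(0,\infty)$ | $\Theta_c/\sqrt n$, with $\Theta_c$ defined in Section 3.2 |
| V | $\sqrt n\,\nu\to\infty$, $\limsup\nu/n<2$ | the root in $(0,\pi)$ of $\sin\theta^*-\theta^*\cos\theta^*=\pi\nu/(2n)$ |

*Then, for a single leader, uniformly in $\theta\in[0,\pi]$,*

$$\boxed{\ \lambda^*=\cos\big((1+o(1))\theta^*\big)-\cos\theta\ }\tag{4}$$

*In regimes III–V, (4) also holds for a uniformly chosen set of $n_l$ leaders, for any $1\le n_l\le n-1$, and for independent detection with probability $p$, provided $np(1-p)\to\infty$.*

In these cases, fix $\varepsilon>0$ and let $n$ be large. If $\theta\le(1-\varepsilon)\theta^*$, the swarm can be gathered at an exponential rate. If $\theta\ge(1+\varepsilon)\theta^*$, it cannot be gathered. In regime V with $\nu=o(n)$ we have $\theta^*\sim(3\pi\nu/(2n))^{1/3}$.

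**Theorem 3.** *Let $n\ge3$ and $\theta\le1/\sqrt{n-1}$. With a single leader, the swarm can be gathered for every $\nu>0$.*

By regime III, this angle is asymptotically the largest that works at all rates.

**Remark 1.1.** The mean-square requirement is essential. With a single leader, (2) is controllable, so the controller can gather the swarm almost surely by retrying a fixed-time maneuver until one attempt is uninterrupted (compare [12]). The mean square accounts for the excursions caused by the interrupted attempts.

### 1.3 Preliminaries: properties of the densities $C_k$

Write $M_k(f)=\exp\int C_k\log f\,d\omega$ for the geometric mean of $f$, with $M_k(0)=0$. We use three standard facts.

- **(P1)** By the Poisson formula, $M_k(|i\omega-\zeta|)=|s_k-\zeta|$ when $\operatorname{Re}\zeta<0$. With $t=(\omega-\omega_k)/\sigma_k$, this gives $M_k(1+t^2)=4$ and $M_k(C_k)=1/(4\pi\sigma_k)$.
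- **(P2)** $M_k$ is multiplicative, and $M_k(f)\le\int C_kf$ by Jensen's inequality. For random $f$ with $\mathbb Ef>0$, applying this to $f/\mathbb Ef$ gives $\mathbb EM_k(f)\le M_k(\mathbb Ef)$.
- **(P3)** The ratio of two Cauchy densities is bounded. It tends to $1$ uniformly on $\mathbb R$ if the differences of their centers and of their scales are $o(\text{scale})$.

## 2 Derivation of the gathering criterion

Throughout this section $\lambda$ is non-resonant, unless stated otherwise.

### 2.1 Single time interval

Fix a set of modes $I\supseteq K$ and weights $w\in(0,\infty)^I$. Write $\|x\|_w^2=\sum_{k\in I}w_k|x_k|^2$, omitting the subscript when $w=\mathbf 1$. For a fixed leader vector $B$, let

$$V_B(x)=\inf_u\int_0^\infty e^{-\nu t}\|x(t)\|_w^2\,dt,\qquad x(0)=x .$$

Put

$$f_k=\frac{w_k|\beta_k|^2C_k/\sigma_k}{\sum_{j\in I}w_j|\beta_j|^2C_j/\sigma_j},\qquad g_k=M_k(f_k),\tag{5}$$

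with $f_k=g_k=0$ if $\beta_k=0$.

**Lemma 2.1.** *Suppose $\beta_k\ne0$ for all $k\in F$. Then $V_B(x)=x^*Px$ for a Hermitian matrix $P$ with $P\beta=0$ and*

$$P_{kk}=\frac{w_k}{2\sigma_k}\times\begin{cases}1-\Pi_kg_k,&k\notin F,\\ (\Pi_kg_k)^{-1}-1,&k\in F.\end{cases}$$

*For each $\varepsilon>0$, some linear feedback has cost at most $V_B(x)+\varepsilon\|x\|^2$ for all $x$.*

The proof is in Appendix A.

### 2.2 Multiple time intervals

Suppose that

$$\beta_k\ne0\quad\text{almost surely, for every }k\in F.\tag{6}$$

A cyclic shift of $B$ multiplies $\beta_k$ by $\zeta^k$, where $\zeta$ is a primitive $n$th root of unity. Hence $\mathbb EP$ commutes with $\operatorname{diag}(\zeta^k)$ and is diagonal. Therefore

$$\nu\,\mathbb EV_B(x)=\|x\|^2_{\mathcal Tw},\qquad(\mathcal Tw)_k=\nu\,\mathbb EP_{kk}\ge0.$$

By the definition of $V_B$, the map $\mathcal T$ is monotone and homogeneous of degree one. By Lemma 2.1,

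$$(\mathcal Tw)_k<w_k\iff\begin{cases}\Pi_k\,\mathbb Eg_k>2\gamma_k/\nu,&k\notin F,\\ \mathbb E[1/g_k]<1/r_k,&k\in F.\end{cases}\tag{7}$$

**Lemma 2.2.** *Let $\mathcal J=\mathbb E\int_0^\infty\|x\|^2dt$. If (6) holds and $\mathcal Tw<w$ in every coordinate for some $w>0$, then a leader-dependent linear feedback makes $\mathcal J$ finite from every initial state. Otherwise there is $k\in I$ such that $\mathcal J=\infty$ for every strategy whenever $x_k(0)\ne0$.*

*Proof.* If (6) fails for $k$, then mode $k$ already has infinite expected cost on the first interval. So assume (6).

The length $T_{m+1}-T_m$ is exponential and independent of the signal chosen at $T_m$. Also, $B_m$ is independent of $x(T_m)$. Hence every strategy satisfies

$$\mathbb E\|x(T_{m+1})\|_w^2=\nu\,\mathbb E\int_{T_m}^{T_{m+1}}\|x\|_w^2dt\ \ge\ \mathbb E\|x(T_m)\|_{\mathcal Tw}^2 .\tag{8}$$

In particular, $\nu\mathcal J=\sum_{m\ge1}\mathbb E\|x(T_m)\|^2$.

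Suppose $\mathcal Tw<w$. With the feedbacks of Lemma 2.1, the left side of (8) is at most $\mathbb E\|x(T_m)\|^2_{\mathcal Tw+\nu\varepsilon\mathbf 1}$. For small $\varepsilon$ this gives geometric decay, so $\mathcal J<\infty$.

For the converse, let $w^{(0)}=\mathbf 1$ and $w^{(m+1)}=\mathbf 1+\mathcal Tw^{(m)}$. This sequence increases. Applying (8) repeatedly, starting from the last term, gives

$$\sum_{l=0}^m\mathbb E\|x(T_l)\|^2\ge\|x(0)\|^2_{w^{(m)}} .$$

If some coordinate $w_k^{(m)}$ is unbounded, the second alternative holds. Otherwise $w^{(m)}$ increases to a finite $w$. For each $\varepsilon>0$ we eventually have $w^{(m)}\ge(1-\varepsilon)w$, so $w\ge\mathbf 1+(1-\varepsilon)\mathcal Tw$. Hence $\mathcal Tw<w$. ∎

### 2.3 The best weights

**Lemma 2.3.** *Let $K$ be nonempty.*

*(i) If $f_k>0$ are functions with $\sum_{k\in K}f_k\le1$, then $\rho\le\max_kr_k/M_k(f_k)$.*

*(ii) There is a strictly positive probability vector $\alpha^*$ with $M_k(f_k^{\alpha^*})=r_k/\rho$ for all $k\in K$.*

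*Proof.* (i) At each $\omega$, Gibbs' inequality gives $\sum_k\alpha_kC_k\log f_k\le\sum_k\alpha_kC_k\log f_k^\alpha$. Thus $H(\alpha)\le-\sum_k\alpha_k\log M_k(f_k)$. Insert this in (3).

(ii) By (P3), the functions $\Phi_k(\alpha)=r_kM_k(\sum_j\alpha_jC_j/C_k)$ are continuous and positive on the simplex. Brouwer's theorem, applied to $\Phi/\sum_k\Phi_k$, gives $\alpha^*>0$ and $\rho'>0$ with $\Phi(\alpha^*)=\rho'\alpha^*$. This says that $M_k(f_k^{\alpha^*})=r_k/\rho'$. Taking $\alpha=\alpha^*$ in (3) gives $\rho\ge\rho'$, and (i) gives $\rho\le\rho'$. ∎

*Proof of Theorem 1.* (a) Here $|\beta_k|=1$, so (6) holds and the $g_k$ are deterministic. Let $I$ contain all modes. Take $w_k=\alpha_k^*\sigma_k$ on $K$ and $w_k=\varepsilon$ elsewhere.

For $k\notin K$, condition (7) holds because $\Pi_kg_k>0\ge\gamma_k$. For $k\in K$, the number $g_k$ increases to $r_k/\rho>r_k$ as $\varepsilon\downarrow0$. So $\mathcal Tw<w$ for small $\varepsilon$, and Lemma 2.2 applies.

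(b) Take $I=K$, and suppose that (6) holds and $\mathcal Tw<w$. By (7), $\mathbb Eg_k>r_k$ for all $k\in K$, where for $k\in F$ we use $\mathbb Eg_k\ge1/\mathbb E[1/g_k]$. By (P2), $M_k(\mathbb Ef_k)>r_k$. Since $\sum_k\mathbb Ef_k\le1$, Lemma 2.3(i) gives $\rho<1$. So $\rho\ge1$ forces the second alternative of Lemma 2.2. ∎

### 2.4 Many leaders

**Lemma 2.4.** *Consider a cyclic law with $\mathbb E|\beta_k|^2>0$ for all $k$, and put $\xi_k=|\beta_k|^2/\mathbb E|\beta_k|^2$. Suppose that, for some $\delta\ge0$ and $L$,*

$$\mathbb E\xi_j\xi_k\le1+\delta\quad(j\ne\pm k),\qquad\mathbb E\xi_j\xi_k\le L\quad(j=\pm k).\tag{9}$$

*Let $K$ be nonempty and $\bar r=2\max_k\gamma_k/\nu\le1/2$. If $(1+\delta)\rho+2^{11}L\bar r<1$, then $\lambda$ is attainable.*

*Proof.* Here $F$ is empty, and on $K$ we have $r_k\le\bar r$ and $\nu/4\le\sigma_k\le\nu/2$. Write $f_j^*=f_j^{\alpha^*}$.

We first bound $f_j^*$. Let $t=(\omega-\omega_j)/\sigma_j$. The inequality $1+(v+v')^2\le2(1+v^2)(1+v'^2)$ shows that, for $l\in K$, the values $C_l(\omega)$ and $C_l(\omega_j)$ differ by a factor of at most $8(1+t^2)$. Since $C_j(\omega)=C_j(\omega_j)/(1+t^2)$,

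$$\frac{1}{8(1+t^2)^2}\le\frac{f_j^*(\omega)}{f_j^*(\omega_j)}\le8 .$$

By (P1), $\sup f_j^*\le2^{10}M_j(f_j^*)\le2^{10}\bar r/\rho$. So $Q_{kj}=\int C_kf_j^*$ is a stochastic matrix with entries at most $2^{10}\bar r/\rho$.

Take $w_k=\alpha_k^*\sigma_k/\mathbb E|\beta_k|^2$ on $K$ and $w_k=\varepsilon$ elsewhere. Condition (7) holds off $K$, as before. For $k\in K$, put $Y_k=\sum_{j\in K}Q_{kj}\xi_j$. When $\xi_k>0$, (P2) gives

$$\lim_{\varepsilon\downarrow0}g_k=\frac{r_k}{\rho}\,\frac{\xi_k}{M_k(\sum_j\xi_jf_j^*)}\ge\frac{r_k}{\rho}\,\frac{\xi_k}{Y_k}.$$

By Cauchy–Schwarz, $1=(\mathbb E\xi_k)^2\le\mathbb E[\xi_k/Y_k]\,\mathbb E[\xi_kY_k]$, with $0/0=0$. By (9), $\mathbb E[\xi_kY_k]\le1+\delta+2^{11}L\bar r/\rho$. Hence $\mathbb Eg_k>r_k$ for small $\varepsilon$, and Lemma 2.2 applies. ∎

Appendix B shows that the laws in Theorem 2 satisfy (9) with $\delta\to0$ and $L$ bounded.

### 2.5 Holding the leader at the gathering point

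**Lemma 2.5.** *Let $n\ge3$, let $\lambda$ be arbitrary, and put $\Gamma=2(1-\cos\theta-\lambda)$. With a single leader, $\lambda$ is attainable if $\Gamma<1+\nu$ and*

$$\frac\nu n\sum_{m=0}^{n-1}\frac{n-1-m}{(1+\nu-\Gamma)^{m+1}}<1.\tag{10}$$

*Proof.* The hypotheses survive a small decrease of $\lambda$, so we may assume it is non-resonant. Let $I$ contain all modes. We bound $(\mathcal T\mathbf 1)_k$ using the initial state $z_j(0)=e^{2\pi ijk/n}$.

Since $P\beta=0$, moving the leader to the origin does not change $V_B$. Then use the broadcast to hold it there. If the leader is agent $j+l$, with $1\le l\le n-1$, then

$$z_j(t)=e^{-te^{-i\theta}}\sum_{m<l}\frac{(te^{-i\theta})^m}{m!}z_{j+m}(0).$$

Let $N_t$ be Poisson with mean $t$. It follows that

$$e^{-2\lambda t}|z_j(t)|^2\le e^{\Gamma t}\Pr(N_t<l)^2\le e^{\Gamma t}\Pr(N_t<l).$$

Summing over $l$ and using $\|z(0)\|^2=n$,

$$(\mathcal T\mathbf 1)_k\le\frac\nu n\int_0^\infty e^{(\Gamma-\nu)t}\,\mathbb E(n-1-N_t)_+\,dt .$$

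The right side equals the left side of (10), so Lemma 2.2 applies. ∎

*Proof of Theorem 3.* Take $\lambda=0$ and $v=1-1/(n-1)$. Then $\Gamma\le\theta^2\le1-v$. Bernoulli's inequality gives $n-1-m\le(n-1)v^m$. So the left side of (10) is at most

$$\frac{n-1}{n}\sum_{m\ge0}\frac{\nu v^m}{(\nu+v)^{m+1}}=\frac{n-1}n<1 .\qquad∎$$

## 3 Derivation of the critical angle

We now prove Theorem 2. Write $\lambda=\cos\eta-\cos\theta$, so that

$$\gamma_k=\cos\psi_k-\cos\eta,\qquad K=\{k:|\psi_k|<\eta\},\qquad2\gamma_k\le\Gamma\le\eta^2 .$$

The $\psi_k$ form a lattice of spacing $2\pi/n$.

Take any sequence $\theta=\theta_n$, a constant $q\ne1$ close to $1$, and $\eta\sim q\theta^*$ with $\lambda$ non-resonant. In every regime $n\eta\to\infty$. To prove (4), it suffices to show that for large $n$ the rate $\lambda$ is attainable when $q<1$, and that $\rho>1$ when $q>1$.

In regimes III–V we will have $\eta^2=o(\nu)$, so $F$ is empty and $\bar r\to0$. By Lemma 2.4, $\limsup\rho<1$ then gives attainability for all the stated laws.

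### 3.1 Regime V

The function $\chi(\eta)=\sin\eta-\eta\cos\eta$ increases strictly on $[0,\pi]$ and is asymptotic to $\eta^3/3$ at $0$. Thus $\theta^*$ stays away from $\pi$, and $\eta\asymp(\nu/n)^{1/3}=o(\nu)$.

By (P3), $C_j/C_k\to1$ uniformly for $j,k\in K$. Hence $H(\alpha)=-\sum_k\alpha_k\log\alpha_k+o(1)$, uniformly in $\alpha$. Maximizing in (3),

$$\rho\sim\sum_{k\in K}r_k\sim\frac2\nu\cdot\frac n{2\pi}\int_{-\eta}^{\eta}(\cos\psi-\cos\eta)\,d\psi=\frac{\chi(\eta)}{\chi(\theta^*)} .$$

This is bounded away from $1$, on the same side as $q$.

### 3.2 Regime IV

Let $Z$ be a standard Cauchy variable and let $h$ denote differential entropy. Define

$$\Psi(v)=\sup_X\left\{h\big(X\,\big|\,X+\tfrac c2Z\big)+\mathbb E\log\frac{v^2-X^2}{2\pi c}\right\},\qquad\Theta_c=\sup\{v>0:\Psi(v)<0\}.$$

Here $X$ is independent of $Z$ and has a bounded density on $(-v,v)$. The function $\Psi$ is finite, and $\Psi(v')\ge\Psi(v)+2\log(v'/v)$ for $v'>v$. So $0<\Theta_c<\infty$, and $\Psi$ is negative below $\Theta_c$ and positive above it. It therefore suffices to show that, for $0<v_-<\lim\sqrt n\,\eta<v_+$,

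$$\Psi(v_-)\le\liminf\log\rho\le\limsup\log\rho\le\Psi(v_+).\tag{11}$$

The points $u_k=\sqrt n\,\psi_k$ have spacing $d=2\pi/\sqrt n$. Uniformly on $K$,

$$\frac{r_k}d=(1+o(1))\frac{n\eta^2-u_k^2}{2\pi c}.$$

Let $X$ have a bounded density, and let $k(X)$ index the lattice point nearest to $X$. Suppose $k(X)\in K$, with law $\alpha$. Draw $\Omega$ from $C_{k(X)}$.

Given $X$, the densities of $X+\frac c2Z$ and of $\sqrt n(\Omega-\sin\theta)$ have ratio $1+o(1)$ by (P3). All these conditional densities also have uniformly bounded ratios to one another. Hence the mutual informations $I(X;X+\frac c2Z)$ and $I(k(X);\Omega)$ differ by $o(1)$, uniformly in the law of $X$.

Moreover, $h(X)\le-\sum_k\alpha_k\log\alpha_k+\log d$, with equality if $X$ is uniform within each lattice cell. Subtracting the mutual informations gives

$$h\big(X\,\big|\,X+\tfrac c2Z\big)\le H(\alpha)+\log d+o(1),$$

with equality up to $o(1)$ in that case.

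For the lower bound in (11), take any $X$ on $(-v_-,v_-)$ and use $n\eta^2-u_{k(X)}^2\ge v_-^2-X^2$. For the upper bound, take a maximizing $\alpha$, spread it uniformly within the cells, and use $n\eta^2-u_{k(X)}^2\le v_+^2-X^2$. Both inequalities hold for large $n$.

### 3.3 Regimes III and II

Put $y=\lim n\eta^2$.

**Regime III, $q<1$.** On $K$ we have $\sigma_k\sim\nu/2$, and the $\omega_k$ are at least $(2\pi/n)\cos\eta$ apart. By (P3) and comparison of a sum with an integral,

$$\sup_\omega\sum_{j\in K}C_j(\omega)\le(1+o(1))\frac n{2\pi}+O(1/\nu)=(1+o(1))\frac n{2\pi}.$$

Take $f_k=C_k/\sup\sum_{j\in K}C_j$. By (P1), $M_k(f_k)\ge(1-o(1))/(n\nu)$. Since $r_k\le\eta^2/\nu$, Lemma 2.3(i) gives $\limsup\rho\le y=q^2<1$.

**Regime II, $q<1$.** The left side of (10) converges to

$$\kappa\int_0^1(1-s)e^{(y-\kappa)s}ds .\tag{12}$$

This expression increases strictly to infinity with $y$. It is less than $1$ at $y=1$, because $(1-s)e^s\le1$. So $y_\kappa>1$ is well defined, and Lemma 2.5 applies for $y<y_\kappa$.

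**Both regimes, $q>1$.** In regime II we may assume $y\ne\kappa$, which excludes at most one $q$. Choose $\Delta$ with $\nu\ll\Delta\ll\eta$, and let $\alpha$ be uniform on $J=\{k:|\psi_k|\le\Delta\}$. On $J$ we have $2n\gamma_k\to y$ uniformly. By (3) and (P1),

$$\log\rho\ge\frac1{|J|}\sum_{k\in J}\left[\log(2n\sigma_kr_k)+\int_{\mathbb R}\frac{\log S_k(t)}{\pi(1+t^2)}dt\right],\tag{13}$$

where

$$S_k(t)=\frac{2\pi}n\sum_{j\in J}C_j(\omega_k+\sigma_kt).$$

The number of $j\in J$ with $|\omega_j-\omega_k|\le\sigma_k$ is at least a constant times $n\sigma_k$. These terms give $S_k(t)\ge c_0/(1+t^2)$ for a constant $c_0>0$. Also, $2n\sigma_kr_k$ is bounded away from zero.

So the brackets in (13) are uniformly bounded below, and Fatou's lemma applies to the integrals. It is therefore enough to consider sequences $k=k_n$ with $|\psi_k|\le\Delta-\sqrt{\nu\Delta}$, since the other indices form a vanishing fraction of $J$.

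In regime III, $2n\sigma_kr_k\to y$, and $S_k(t)\to1$ as a Riemann sum. Hence $\liminf\rho\ge y>1$.

In regime II, $2n\sigma_k\to\tau=|y-\kappa|$, and $n(\omega_{k+l}-\omega_k)\to2\pi l$ for each fixed $l$. Thus

$$\liminf S_k(t)\ge\sum_{l\in\mathbb Z}\frac{\tau}{\tau^2/4+(\tau t/2-2\pi l)^2}=\frac{1-e^{-\tau}}{|1-e^{-\tau(1-it)/2}|^2}.$$

The logarithm of the right side is bounded and harmonic for $\operatorname{Im}t\ge0$. Its Cauchy mean is therefore its value at $t=i$, which is $-\log(1-e^{-\tau})$. There are two cases.

- If $y<\kappa$, then $\liminf r_k\ge y/\kappa$. So $\liminf\rho\ge\dfrac{y\tau}{\kappa(1-e^{-\tau})}$.
- If $y>\kappa$, then $J\subseteq F$, and
$$\liminf\frac1{\Pi_k}\ge\prod_{l\ne0}\left(1+\frac{\tau^2}{4\pi^2l^2}\right)=\frac{e^\tau(1-e^{-\tau})^2}{\tau^2}.$$
So $\liminf\rho\ge\dfrac{\kappa(e^\tau-1)}{y\tau}$.

Put $W=\kappa(e^{y-\kappa}-1)/(y-\kappa)$. The two bounds are $y/W$ and $W/y$, respectively. Expression (12) equals $1+(W-y)/(y-\kappa)$, and it exceeds $1$ because $y>y_\kappa$. So the bound exceeds $1$ in each case.

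### 3.4 Regime I

Let $\Lambda=\log(1/(n\nu))$ and $y_n=n\eta^2\sim q^2\Lambda$. Then $\Lambda\to\infty$ and $\eta\to0$.

If $q<1$, the left side of (10) is at most

$$n\nu(1-\eta^2)^{-n}=\exp\big((q^2-1+o(1))\Lambda\big)\to0 ,$$

and Lemma 2.5 applies.

If $q>1$, let $k$ minimize $|\psi_k|$. The modes with $|\psi_j|\le\eta^{3/2}$ belong to $F$ and satisfy $2\sigma_j\sim\eta^2$. Their number on each side of $k$ is much larger than $y_n$. For such $j=k+l$ with $l\ne0$,

$$\left|\frac{s_k+\bar s_j}{s_k-s_j}\right|^2=1+\frac{4\sigma_j\sigma_k}{|e^{i\psi_j}-e^{i\psi_k}|^2}\ge1+(1-o(1))\frac{y_n^2}{4\pi^2l^2}.$$

Since $\int_{\mathbb R}\log\big(1+(2\pi v)^{-2}\big)dv=1$, summing logarithms gives $\log(1/\Pi_k)\ge(1-o(1))y_n$. Taking $\alpha$ concentrated at $k$,

$$\log\rho\ge\log r_k\ge(1-o(1))y_n-\Lambda-\log y_n\to\infty .$$

This completes the proof of Theorem 2. ∎

## 4 Demonstration by example

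Since $0\le H(\alpha)\le-\sum_k\alpha_k\log\alpha_k$, we always have $\max_kr_k\le\rho\le\sum_kr_k$. At $\lambda=0$ we also have $\sum_K\gamma_k\le\sum_k(\cos\psi_k+1)=n$. So for $\nu>2n$ a single leader gathers the swarm at every angle, which explains the upper limit in regime V.

Now take $n=5$, as in the simulations of [1], where the autonomous critical angle is $36^\circ$. Let $\theta=90^\circ$ and $\lambda=0$. Then $K=\{1,2\}$, with $\gamma_1=\cos18^\circ$, $\gamma_2=\cos54^\circ$ and $(\omega_2-\omega_1)^2=5/4$.

- **Slow changes, $\nu<0.27$.** Both modes are fast and $1/\Pi_k<2.62$. Thus $\rho\le r_1+r_2<3.61\nu<1$, and a single leader gathers the swarm.
- **Intermediate changes, $\nu=1.5$.** Here $F=\{1\}$, $r_1\approx0.789$ and $r_2\approx0.865$. For $\alpha_k\propto1/\sigma_k$, (P1) gives $M_1(f_1^\alpha)\approx0.739$ and $M_2(f_2^\alpha)\approx0.789$. Thus $\rho>1$, and no strategy gathers the swarm under any cyclic law.
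- **Fast changes, $\nu>3.08$.** Here $\rho\le2(\gamma_1+\gamma_2)/\nu<1$, and a single leader again gathers the swarm.

## 5 Summary and discussion

When the broadcast is used as feedback, the critical angle depends on how often the leaders change.

- For a single leader, and apart from resonances, gathering is possible exactly when the load (3) is below $1$. No cyclic law does better.
- The dependence on $\nu$ is not monotone. A long-lasting leader allows long maneuvers, and frequent changes supply new input directions. The hardest rates lie in between, where the critical angle is asymptotic to $1/\sqrt n$.
- In regimes I–III, simply holding the single leader at the gathering point is asymptotically optimal.
- When $n\nu\to\infty$, the number of uniformly chosen leaders, from $1$ to $n-1$, does not affect the critical angle to first order.

The impossibility results also apply to controllers with bounded signals or less information. The sharp thresholds for those controllers remain open, as do those for several leaders in regimes I and II.

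## Appendix A: Proof of Lemma 2.1

A mode with $\beta_k=0$ lies outside $F$ and evolves freely. It contributes $w_k|x_k|^2/(2\sigma_k)$, as claimed. Discard these modes, and rescale the others so that $w=\mathbf 1$.

With $y=e^{-\nu t/2}x$ and $A=\operatorname{diag}(a_k)$, we must minimize $\int_0^\infty\|y\|^2dt$ subject to $\dot y=Ay+\beta\tilde u$ and $y(0)=x$.

**Factorization.** Let $\varphi(s)=\prod_j(s-a_j)$ and $\varphi_k=\varphi/(s-a_k)$. The polynomial $\sum_k|\beta_k\varphi_k(i\omega)|^2$ is positive for real $\omega$. So it equals $|D(i\omega)|^2$, where $\deg D=\deg\varphi-1$ and all zeros of $D$ have negative real part.

Define a row vector $\ell$ by

$$G(s)=\frac{D(s)}{\varphi(s)}=\sum_k\frac{\ell_k\beta_k}{s-a_k}.$$

Then $\ell\beta$ is the leading coefficient of $D$, and is nonzero. The identity

$$G(s)\overline{G(-\bar s)}=\sum_k\frac{|\beta_k|^2}{(s-a_k)(-s-\bar a_k)}$$

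holds on the imaginary axis, hence everywhere. Take residues at $a_k$, using non-resonance, and conjugate:

$$\bar\ell_k\,G(-\bar a_k)=-\frac{\beta_k}{2\operatorname{Re}a_k}.\tag{14}$$

**The minimal cost.** Define the Hermitian matrix

$$P_{jk}=\frac{\bar\ell_j\ell_k-\delta_{jk}}{\bar a_j+a_k}.$$

Then $A^*P+PA=\ell^*\ell-\mathrm{Id}$. By (14),

$$(P\beta)_j=-\bar\ell_jG(-\bar a_j)-\frac{\beta_j}{2\operatorname{Re}a_j}=0 .$$

So every trajectory satisfies $\frac d{dt}y^*Py=|\ell y|^2-\|y\|^2$. A trajectory of finite cost tends to zero along a sequence of times. Hence

$$\int_0^\infty\|y\|^2dt=x^*Px+\int_0^\infty|\ell y|^2dt .$$

For $R>0$, use the feedback $\tilde u=-(\ell Ay+R\ell y)/(\ell\beta)$. Its closed-loop characteristic polynomial is $(s+R)D(s)/(\ell\beta)$, so it is stabilizing. It gives $\ell\dot y=-R\ell y$, so its cost is $x^*Px+|\ell x|^2/(2R)$. Letting $R\to\infty$ proves $V_B(x)=x^*Px$ and the assertion about feedback.

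**The diagonal.** We have $f_k=|\beta_k\varphi_k(i\omega)/D(i\omega)|^2$ and $|i\omega-a_j|=|i\omega+\bar s_j|$. By (P1),

$$g_k=\frac{|\beta_k|^2\prod_{j\ne k}|s_k+\bar s_j|^2}{|D(s_k)|^2}.$$

Since $a_j=s_j$ for $j\in F$ and $a_j=-\bar s_j$ otherwise, it follows that

$$\Pi_kg_k=\left|\frac{\beta_k\varphi_k(s_k)}{D(s_k)}\right|^2.$$

- For $k\in F$, the residue formula $\ell_k\beta_k=D(a_k)/\varphi_k(a_k)$ gives $|\ell_k|^2=1/(\Pi_kg_k)$.
- For $k\notin F$, equation (14) and $\varphi(s_k)=2\sigma_k\varphi_k(s_k)$ give $|\ell_k|^2=\Pi_kg_k$.

Substitute these in $P_{kk}=(|\ell_k|^2-1)/(2\operatorname{Re}a_k)$. ∎

## Appendix B: Moments of the leader vector

Let $n\ge4$. For an exchangeable law, $\mathbb E[b_{l_1}b_{l_2}b_{l_3}b_{l_4}]$ depends only on which indices coincide. By Möbius inversion it is a linear combination, over partitions of $\{1,2,3,4\}$, of the indicators that $l$ is constant on each block. Each of the three pairings has coefficient

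$$c_{22}=\Pr(b_1=b_2=1,\ b_3=b_4=0).$$

Let $c_4$ be the coefficient of the one-block partition.

Sum against the frequencies $(j,-j,k,-k)$, with $j,k\ne0$. Partitions with a singleton contribute zero, so

$$\mathbb E|\beta_j|^2|\beta_k|^2=c_4n+c_{22}n^2(1+1_{j=k}+1_{j=-k}).$$

Also, $\mathbb E|\beta_k|^2$ is the same for all $k\ne0$. Hence $\mathbb E\xi_j\xi_k=A_0+A_1(1_{j=k}+1_{j=-k})$ for constants $A_0$ and $A_1\ge0$.

**Uniform sets of $n_l$ leaders.** By Parseval, $\sum_{j\ne0}|\beta_j|^2=n_l(n-n_l)$, so $\sum_{j\ne0}\xi_j=n-1$. Multiplying by $\xi_k$ and averaging gives $(n-1)A_0+2A_1=n-1$. Thus $A_0\le1$. Also,

$$A_1=\frac{(n_l-1)(n-n_l-1)}{n_l(n-n_l)}\cdot\frac{n(n-1)}{(n-2)(n-3)}\le6 .$$

Since $\xi_0=1$, condition (9) holds with $\delta=0$ and $L=13$.

**Independent detection.** Put $v=p(1-p)$. Then $\mathbb E|\beta_k|^2=nv$ for $k\ne0$, $c_{22}=v^2$, and $c_4=v(1-6v)$ is the fourth cumulant. So $A_1=1$ and $A_0\le1+1/(nv)$.

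Finally, $\beta_0$ is binomial with $np\to\infty$, so $\operatorname{Var}\xi_0\to0$. Cauchy–Schwarz then gives $\mathbb E\xi_0\xi_k\le1+o(1)$, uniformly in $k$. Thus (9) holds with $\delta\to0$ and $L$ bounded. ∎
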